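# A Short Algebraic Proof of Linear Convergence for Dual Proximal Gradient Covariance Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Li and Zhao showed that a dual proximal gradient method for sparse positive definite covariance estimation converges linearly. Their proof computes a Jacobian by the implicit function theorem and bounds it through the spectrum of a Kronecker product. We give a self-contained proof in which one matrix identity and the Cauchy–Schwarz inequality replace these steps. Neither the iteration nor the dual objective is differentiated. The proof covers the full range of parameters, needs no upper bound on the eigenvalues of the iterates, and gives the best possible contraction factor.**

## I. Introduction

Portfolio design, array processing, and classification all require covariance estimates, often from fewer samples than variables. In that regime one wants an estimate that is both sparse and positive definite. The estimator of Rothman [1], in weighted form, is the solution of

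$$\min_{\Sigma}\quad \tfrac12\|\Sigma-S\|_{\mathrm F}^2-\tau\log\det\Sigma+\|W\circ\Sigma\|_1. \tag{1}$$

Here $S$ is the sample covariance, $\tau\ge0$, and $\|W\circ\Sigma\|_1=\sum_{i,j}W_{ij}|\Sigma_{ij}|$ for symmetric weights $W_{ij}\ge0$.

Li and Zhao [2] solve Problem (1) by projected gradient ascent on its dual, with step size $0<\alpha\le1$. Their main result [2, Theorem 2] assumes that the covariance matrices associated with the dual iterates $\Gamma_t$ all have their eigenvalues in $[a,b]$, where $0<a<b$. It concludes that

$$\|\Gamma_{t+1}-\Gamma_\star\|_{\mathrm F}\le\Big(1-\alpha\frac{a^2}{b^2+\tau}\Big)\|\Gamma_t-\Gamma_\star\|_{\mathrm F}, \tag{2}$$

where $\Gamma_\star$ is the dual solution.

The proof in [2] vectorizes the gradient step and applies the mean value inequality. It then finds the Jacobian by the implicit function theorem and computes its eigenvalues from a Kronecker product. The Jacobian approach was used earlier for inverse covariance estimation by Guillot et al. [3], whose analysis Dalal and Rajaratnam [4] adapted to a dual method.

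General results offer two other routes. One is the convergence theory of the proximal gradient method under strong convexity [5]. However, the dual objective is not globally strongly concave, so this route still needs a local curvature estimate such as [2, Lemma 1], which is derived from a Kronecker-product Hessian and conjugate duality. The other is the theorem that scalar Lipschitz bounds pass to matrix functions in the Frobenius norm [6], which moves the matrix estimate into the cited theorem.

In this paper, we prove (2) without any of these tools. The key idea is to write the update in terms of the *inverse* covariance matrix. The difference of two dual points is an explicit linear expression in the difference of the corresponding inverses, and a single inner product then gives the contraction.

The ingredients are classical. The rewritten update is an instance of Moreau's decomposition [7]. The identity $B-A=A(A^{-1}-B^{-1})B$ is used in [3, Lemma 2] to bound the Lipschitz constant of inversion. The inner product step is the usual argument that a strongly monotone operator has a contractive resolvent [8], and the passage to the limit is Banach's fixed-point argument. Our contribution is to combine them into a direct proof of (2).

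## II. The Algorithm

In this section, we recall the method of [2]. All variables are real symmetric $d\times d$ matrices, and $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$. Let

$$f(\Sigma)=\tfrac12\|\Sigma-S\|_{\mathrm F}^2-\tau\log\det\Sigma,\qquad \Sigma\succ0.$$

When $\tau=0$, the logarithm is omitted and the domain is $\Sigma\succeq0$.

*a) Update of $\Sigma$:* Given $\Gamma$, apply the function $h(\lambda)=\frac12(\lambda+\sqrt{\lambda^2+4\tau})$ to the eigenvalues of $S-\Gamma$. This defines the continuous map

$$\Sigma(\Gamma)=\tfrac12\Big(S-\Gamma+\big((S-\Gamma)^2+4\tau I\big)^{1/2}\Big),$$

written $V\mathcal J_\tau(\Lambda)V^\top$ in [2]. Since $h(\lambda)-\tau/h(\lambda)=\lambda$ whenever $h(\lambda)>0$, we have

$$\Gamma=S-\Sigma(\Gamma)+\tau\,\Sigma(\Gamma)^{-1}\qquad\text{whenever }\Sigma(\Gamma)\succ0. \tag{3}$$

The matrix $\Sigma(\Gamma)$ is the unique minimizer of the strictly convex function $f+\langle\Gamma,\cdot\rangle$. Indeed, for $\tau>0$ it is positive definite and (3) is the stationarity condition. For $\tau=0$ it is the positive semidefinite matrix nearest to $S-\Gamma$.

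*b) Update of $\Gamma$:* The dual problem [2, Eq. (9)] is

$$\max_{\Gamma\in\mathcal B}\ g(\Gamma),\qquad g(\Gamma)=\min_\Sigma\{f(\Sigma)+\langle\Gamma,\Sigma\rangle\}, \tag{4}$$

over the box $\mathcal B=\{\Gamma: |\Gamma_{ij}|\le W_{ij}\text{ for all }i,j\}$. Let $\mathcal P_W$ clip each entry to $[-W_{ij},W_{ij}]$. Clipping never increases the distance between two numbers, so $\mathcal P_W$ is nonexpansive in the Frobenius norm. The algorithm is

$$\Gamma_{t+1}=T(\Gamma_t),\qquad T(\Gamma)=\mathcal P_W\big(\Gamma+\alpha\Sigma(\Gamma)\big). \tag{5}$$

We allow any symmetric $\Gamma_0$, feasible or not.

## III. An Inverse Covariance Interpretation

In this section, we draw two consequences from (3). First, substituting $\Sigma(\Gamma)=S-\Gamma+\tau\Sigma(\Gamma)^{-1}$ into (5) gives, for $\Sigma(\Gamma)\succ0$,

$$T(\Gamma)=\mathcal P_W\big((1-\alpha)\Gamma+\alpha\tau\,\Sigma(\Gamma)^{-1}+\alpha S\big). \tag{6}$$

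Second, let $A=\Sigma(\Gamma)$ and $B=\Sigma(\Gamma')$ be positive definite, and put $E=A^{-1}-B^{-1}$. Subtracting the two instances of (3) gives

$$\Gamma-\Gamma'=(B-A)+\tau E=AEB+\tau E. \tag{7}$$

## IV. Convergence Analysis

In this section, we first show that $T$ contracts and then identify the limit of the iterates. Fix $a>0$ and $0<\alpha\le1$, and set

$$q=1-\alpha\frac{a^2}{a^2+\tau}\in[0,1).$$

**Lemma 1.** *If $\Sigma(\Gamma)\succeq aI$ and $\Sigma(\Gamma')\succeq aI$, then*

$$\|T(\Gamma)-T(\Gamma')\|_{\mathrm F}\le q\,\|\Gamma-\Gamma'\|_{\mathrm F}.$$

*Proof:* Take $A,B,E$ as in (7). Since $B\succeq aI$ and $EAE\succeq aE^2\succeq0$,

$$\langle E,AEB\rangle=\operatorname{tr}(EAE\,B)\ge a\operatorname{tr}(EAE)\ge a^2\|E\|_{\mathrm F}^2. \tag{8}$$

Hence (7) gives $\langle E,\Gamma-\Gamma'\rangle\ge(a^2+\tau)\|E\|_{\mathrm F}^2$, and Cauchy–Schwarz gives $\|E\|_{\mathrm F}\le\|\Gamma-\Gamma'\|_{\mathrm F}/(a^2+\tau)$. By (6) and the triangle inequality,

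$$\begin{aligned}\|T(\Gamma)-T(\Gamma')\|_{\mathrm F}&\le(1-\alpha)\|\Gamma-\Gamma'\|_{\mathrm F}+\alpha\tau\|E\|_{\mathrm F}\\&\le\Big(1-\alpha+\frac{\alpha\tau}{a^2+\tau}\Big)\|\Gamma-\Gamma'\|_{\mathrm F}=q\,\|\Gamma-\Gamma'\|_{\mathrm F}.\qquad\blacksquare\end{aligned}$$

**Theorem 2.** *Suppose that the iterates (5) satisfy $\Sigma(\Gamma_t)\succeq aI$ for all $t$. Then Problem (4) has a unique solution $\Gamma_\star$, this solution satisfies $\Sigma(\Gamma_\star)\succeq aI$, and*

$$\|\Gamma_{t+1}-\Gamma_\star\|_{\mathrm F}\le q\,\|\Gamma_t-\Gamma_\star\|_{\mathrm F}\qquad\text{for all }t.$$

*In particular, (2) holds for every $b\ge a$.*

*Proof:* Lemma 1 gives $\|\Gamma_{t+1}-\Gamma_t\|_{\mathrm F}\le q^t\|\Gamma_1-\Gamma_0\|_{\mathrm F}$, so the iterates converge. Call the limit $\Gamma_\star$, and put $\Sigma_\star=\Sigma(\Gamma_\star)$. By continuity, $\Sigma_\star\succeq aI$ and $T(\Gamma_\star)=\Gamma_\star$. Lemma 1 applied to $\Gamma_t$ and $\Gamma_\star$ is the stated inequality. It implies (2) because $a^2+\tau\le b^2+\tau$.

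It remains to check that $\Gamma_\star$ is the unique solution of (4). The equation $\Gamma_\star=\mathcal P_W(\Gamma_\star+\alpha\Sigma_\star)$ says that $\Gamma_\star\in\mathcal B$, with $(i,j)$ entry $W_{ij}$ where $[\Sigma_\star]_{ij}>0$ and $-W_{ij}$ where $[\Sigma_\star]_{ij}<0$. Thus

$$\langle\Gamma_\star,\Sigma_\star\rangle=\|W\circ\Sigma_\star\|_1=\max_{\Gamma\in\mathcal B}\,\langle\Gamma,\Sigma_\star\rangle. \tag{9}$$

Consequently, every $\Gamma\in\mathcal B$ satisfies

$$g(\Gamma)\le f(\Sigma_\star)+\langle\Gamma,\Sigma_\star\rangle\le f(\Sigma_\star)+\langle\Gamma_\star,\Sigma_\star\rangle=g(\Gamma_\star).$$

Equality in the first step forces $\Sigma(\Gamma)=\Sigma_\star$, and then $\Gamma=\Gamma_\star$ by (3). ∎

*Remark 1 (Comparison with the Jacobian proof).* Lemma 1 replaces the whole Jacobian computation of [2], and it involves only two points rather than the segment joining them. The proof of Theorem 2 then establishes two facts that [2] takes as given: the dual solution is a fixed point, and it obeys the lower eigenvalue bound assumed for the iterates. The number $a^2/(a^2+\tau)$ already appears in [2, Lemma 1] as a strong concavity constant, although the rate stated in [2] is the weaker one in (2).

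The same identities give the primal estimate [2, Corollary 3], again with the factor $q$.

**Corollary 3.** *Under the assumption of Theorem 2, $\Sigma_\star=\Sigma(\Gamma_\star)$ is the unique solution of Problem (1), and*

$$\|\Sigma(\Gamma_t)-\Sigma_\star\|_{\mathrm F}\le q^t\,\|\Gamma_0-\Gamma_\star\|_{\mathrm F}.$$

*Proof:* For $\Sigma\ne\Sigma_\star$ in the domain of $f$, the inclusion $\Gamma_\star\in\mathcal B$ and (9) give

$$f(\Sigma)+\|W\circ\Sigma\|_1\ge f(\Sigma)+\langle\Gamma_\star,\Sigma\rangle>g(\Gamma_\star)=f(\Sigma_\star)+\|W\circ\Sigma_\star\|_1.$$

By (8), the two summands in (7) have a nonnegative inner product, so $\|B-A\|_{\mathrm F}\le\|\Gamma-\Gamma'\|_{\mathrm F}$. Apply this to $\Gamma_t$ and $\Gamma_\star$, and iterate Theorem 2. ∎

## V. Scope of the Rate

In this section, we add two observations for $\tau>0$. Neither is needed for the proofs above.

### A. The assumption always holds

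For $\Gamma\in\mathcal B$ and a unit vector $x$, we have $x^\top\Gamma x\le|x|^\top W|x|\le\lambda_{\max}(W)$, where $|x|$ is taken entrywise. Every iterate after $\Gamma_0$ lies in $\mathcal B$, and $h$ is positive and increasing. Theorem 2 therefore applies from any starting point, with

$$a=\min\Big\{\lambda_{\min}\big(\Sigma(\Gamma_0)\big),\ h\big(\lambda_{\min}(S)-\lambda_{\max}(W)\big)\Big\}>0.$$

### B. The factor is sharp

No factor below $q$ is valid for all data and starting points, even if one also assumes $\Sigma(\Gamma_t)\preceq bI$ for a given $b>a$. To see this, let $m=a-\tau/a$, so that $h(m)=a$ and $h'(m)=a^2/(a^2+\tau)$. For $w=1+|m|$ and $0<\varepsilon<1$, take

$$S=(w+m+\varepsilon)I,\qquad W=\begin{pmatrix}w&w\\w&w\end{pmatrix},\qquad\Gamma_0=\begin{pmatrix}w&\varepsilon\\\varepsilon&w\end{pmatrix}.$$

The diagonal entries of $\Gamma_t$ stay equal to $w$, and the off-diagonal entry $\gamma_t$ satisfies

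$$\gamma_{t+1}=\gamma_t-\frac\alpha2\big(h(m+\varepsilon+\gamma_t)-h(m+\varepsilon-\gamma_t)\big).$$

Since $0<h'<1$, the sequence $\gamma_t$ decreases to $0$. The eigenvalues of $\Sigma(\Gamma_t)$ thus lie in $[a,h(m+2\varepsilon)]$, which is contained in $[a,b]$ for small $\varepsilon$, and $\Gamma_\star=wI$. Finally,

$$\frac{\|\Gamma_1-\Gamma_\star\|_{\mathrm F}}{\|\Gamma_0-\Gamma_\star\|_{\mathrm F}}=1-\alpha\,\frac{h(m+2\varepsilon)-h(m)}{2\varepsilon}\longrightarrow q\qquad(\varepsilon\to0).$$

## VI. Conclusions

The linear convergence theorem of Li and Zhao follows from the identity $\Gamma-\Gamma'=AEB+\tau E$, where $E$ is the difference of two inverse covariance matrices. Pairing this identity with $E$ gives the contraction, and the limit of the iterates solves the dual problem and determines the primal solution. The resulting factor is sharp and does not involve the upper eigenvalue bound.
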